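# On linear spectral statistics of a renormalized sample correlation matrix with correlated coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Zhu and Li proved a central limit theorem for linear spectral statistics of a renormalized sample correlation matrix. They assumed independent coordinates, dimension $p\asymp n^t$, $2t+2$ moments and analytic test functions. We extend this theorem to correlated coordinates, with explicit mean and covariance. It holds for every population correlation matrix of bounded norm, and for many of diverging norm. It requires only four moments, $\log p=o(n)$ and smooth test functions. For Gaussian data no upper bound on $p$ is needed. We also exclude outlying eigenvalues and obtain the power of an independence test. An example shows that, when $p\gg n^5$, skewness can destroy a limit that is valid for Gaussian data.

## 1. Introduction

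We observe $n$ vectors in $\mathbb R^p$ from the independent components model
$$\mathbf y_j=\boldsymbol\mu+\operatorname{diag}(\Sigma)^{1/2}\Gamma x_j .$$
Here $\Sigma$ is the population covariance matrix, and $X=(x_1,\dots,x_n)=(x_{aj})$ is an $m\times n$ matrix of i.i.d. standardized variables, with $m$ arbitrary. The rows $\gamma_1^\top,\dots,\gamma_p^\top$ of $\Gamma=(\gamma_{ka})$ are unit vectors. The population correlation matrix is $\mathcal R=\Gamma\Gamma^\top=(\rho_{kl})$. Put
$$N=n-1,\qquad \Phi=I_n-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad r_k=\frac{\Phi X^\top\gamma_k}{|\Phi X^\top\gamma_k|}.$$
The sample correlation matrix is $R_n=(r_k^\top r_l)$.

Much is known when $p/n\to c\in(0,\infty)$. Jiang (2004) and El Karoui (2009) found the limiting spectral distribution (LSD). For independent coordinates, Gao et al. (2017) proved the central limit theorem (CLT) for linear spectral statistics (LSS), and Li et al. (2024) found the sharp tail condition among regularly varying laws. General $\mathcal R$ of bounded norm was treated by Mestre and Vallet (2017) for Gaussian data and by Yin, Zheng and Zou (2023) for other populations. Chen, Zheng and Zou (2024) extended the latter result, assuming $\mathbb E\,x^4|\log|x||^{2+\varepsilon}<\infty$.

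When $p/n\to\infty$, CLTs for sample *covariance* matrices were proved by Chen and Pan (2015), and for general populations by Qiu, Li and Yao (2023), Ding and Wang (2023) and Yin (2024). For correlation matrices, the closest result is that of Jiang, Zhu and Li (2025), cited below as JZL. It assumes $\Gamma=I_p$, $p\asymp n^t$ and $\mathbb E|x|^{2t+2}<\infty$. Heiny, Hu and Seo (2026) and Chen, Pan and Wang (2026) allow heavy tails for the single statistic $\operatorname{tr}R_n^2$, again with independent coordinates. We know of no CLT for general LSS of $R_n$ with correlated coordinates and $p/n\to\infty$.

We study
$$B_n=\theta\sum_{k=1}^p\Big(r_kr_k^\top-\frac{\Phi}{N}\Big),\qquad \theta=\sqrt{N/\tau},\qquad \tau=\operatorname{tr}\mathcal R^2,$$
as an operator on the $N$-dimensional space $\mathbf 1^\perp$. Its eigenvalues are $\lambda_i=\theta\{\lambda_i(R_n)-p/N\}$, $i\le N$, in decreasing order, with $\lambda_i(R_n)=0$ for $i>p$. For $\mathcal R=I_p$ this is the matrix of JZL without its trivial zero eigenvalue.

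Our main contribution is a CLT for LSS of $B_n$ with correlated coordinates in the ultrahigh dimensional regime. The same theorem lowers the moment assumption to four, allows subexponential dimension, and admits smooth test functions. It also covers the proportional regime.

Two standard arguments are unavailable here. The martingale decomposition of JZL needs independent $r_k$. Expanding the inverse sample variances to order $r$ gives a trace-norm error bound of order $\sqrt{np}\,n^{-r/2}$, which is too large for any fixed $r$. We instead use the fact that each summand of $B_n$ is traceless and exchangeable, and therefore exactly centered. For Gaussian data, two integrations by parts remove the normalization. For other laws, we compare with Gaussian data through a smooth version of $B_n$ that is Lipschitz in trace norm.

Several tools are borrowed. Differential equations for characteristic functions follow Lytova and Pastur (2009), and interpolation of entry laws follows Knowles and Yin (2017). The stability argument and the exclusion of outliers by smooth statistics follow Haagerup and Thorbjørnsen (2005). Almost analytic extensions were used for LSS by Najim and Yao (2016).

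Section 2 states the results, Section 3 applies them to testing, and Section 4 contains the proofs.

## 2. Main results

### 2.1. Preliminaries

Let $A=\theta\Gamma^\top\Gamma$, so that $\operatorname{tr}A^2=N$ and $\|A\|=\theta\|\mathcal R\|$. The equation
$$z=-\frac1s-\frac sN\operatorname{tr}A^2(I+sA)^{-1}\tag{2.1}$$
is the Marčenko–Pastur equation shifted by $\operatorname{tr}A/N$. For $z\in\mathbb C^+$ it has a unique solution $s=s(z)\in\mathbb C^+$, which is the Stieltjes transform of a distribution $F_n$ (Silverstein and Bai, 1995). We set $s(\bar z)=\overline{s(z)}$.

If the right side of (2.1) has positive derivative at a real $s$, then its value there lies outside $\operatorname{supp}F_n$ (Silverstein and Choi, 1995). Applying this for $0<s<1$ and for $-(1+\|A\|)^{-1}<s<0$ gives
$$\operatorname{supp}F_n\subset[-2,\,2+\|A\|].$$
By (2.1), the functions $s$, $1/s$ and $(I+sA)^{-1}$ are analytic off the support.

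For $f\in C_c^\infty(\mathbb R)$, take an extension $\tilde f\in C_c^\infty(\mathbb C)$ such that $\bar\partial\tilde f$ vanishes to infinite order on $\mathbb R$. Let $Y$ be a scalar or matrix function, analytic off $\mathbb R$, with at most polynomial growth in $1/|\Im z|$. Define
$$\langle f,Y\rangle=\frac1\pi\int_{\mathbb C}\bar\partial\tilde f(z)\,Y(z)\,d^2z,\qquad Y_f=\langle f,Y'\rangle=-\langle f',Y\rangle .$$
The Helffer–Sjöstrand formula reads $f(B)=\langle f,(B-z)^{-1}\rangle$. If $Y$ is analytic off a compact subset of $\mathbb R$, the pairing depends only on $f$ near that set. For $f$ analytic there, it equals $-\frac1{2\pi\mathrm i}\oint fY\,dz$. We write $\langle f_1\otimes f_2,\cdot\rangle$ for the pairing in two variables.

### 2.2. LSD of $B_n$

Let $K_0$ be a constant.

**Assumption 2.1.** The $x_{aj}$ are i.i.d. real variables with a fixed law, mean zero, variance one and finite fourth moment. Write $\kappa_3=\mathbb Ex_{11}^3$ and $\kappa_4=\mathbb Ex_{11}^4-3$.

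**Assumption 2.2.** $n\|\mathcal R\|^2\le K_0\tau$.

**Assumption 2.3.** Either $x_{11}$ is Gaussian, or $\log p=o(n)$ and
$$p\|\mathcal R\|\le K_0\tau.\tag{2.2}$$

**Remark 1.** Assumption 2.2 says that $\|A\|$ is bounded. Since $\tau\ge p$, both it and (2.2) hold whenever $\|\mathcal R\|$ and $n/p$ are bounded. They also hold for equicorrelated blocks with fixed positive correlation and common size up to $p/n$.

The condition $\log p=o(n)$ cannot be relaxed for all laws. If $\Gamma=I_p$, $p\ge e^{\varepsilon n}$ and $x_{11}$ has an atom of mass above $e^{-\varepsilon}$, then $R_n$ is undefined with probability tending to one. Under our assumptions that probability tends to zero, and we set $B_n=0$ on the exceptional event.

**Theorem 2.4.** Under Assumptions 2.1–2.3, the Lévy distance between the empirical spectral distribution of $B_n$ and $F_n$ tends to zero in probability. If $\|A\|\to0$, the LSD is the semicircle law.

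### 2.3. The extreme eigenvalues of $B_n$

**Theorem 2.5.** Under Assumptions 2.1–2.3, $\max_i\operatorname{dist}(\lambda_i,\operatorname{supp}F_n)\to0$ in probability. If $\|A\|\to0$, then $\lambda_1\to2$ and $\lambda_N\to-2$ in probability.

### 2.4. CLT for LSS of $B_n$

Define the following functions of $z$:
$$Q=s(I+sA)^{-1},\qquad P=AQ,\qquad q_{kl}=\gamma_k^\top Q\gamma_l,\qquad \mathsf p_k=\gamma_k^\top P\gamma_k,\qquad \mathsf p_{ka}=(P\gamma_k)_a,$$
$$L=\theta\sum_kq_{kk}\gamma_k\gamma_k^\top-P,\qquad \mathcal M=\frac{(s')^2}{Ns}\operatorname{tr}A^2(I+sA)^{-3},$$
$$\mathcal A=2(1+zs)+\frac1\tau\sum_{k,l}\rho_{kl}^2q_{kl}^2+\frac{2\theta s}N\sum_k\mathsf p_k^2,$$
$$\mathcal B=\frac1{2N}\sum_aP_{aa}^2+\frac1{2\tau}\sum_{k,l,a}\gamma_{ka}^2\gamma_{la}^2q_{kl}^2+\frac{\theta s}N\sum_{k,a}\gamma_{ka}^2\big(\mathsf p_{ka}^2-2\gamma_{ka}\mathsf p_{ka}+\gamma_{ka}^2\mathsf p_k\big).$$
Also let
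$$\mathcal K(z_1,z_2)=\frac{2s'(z_1)s'(z_2)}{\{s(z_1)-s(z_2)\}^2}-\frac2{(z_1-z_2)^2}.$$
The terms $\mathcal M$ and $\mathcal K$ are those of Bai and Silverstein (2004). The centered statistic and its covariance are
$$\mathcal G_n(f)=\sum_{i=1}^Nf(\lambda_i)-N\int f\,dF_n-\langle f,\mathcal M\rangle-\mathcal A_f-\kappa_4\mathcal B_f,$$
$$\operatorname{Cov}_n(f_1,f_2)=\langle f_1\otimes f_2,\mathcal K\rangle+\frac2N\operatorname{tr}\big(L_{f_1}L_{f_2}-P_{f_1}P_{f_2}\big)+\frac{\kappa_4}N\sum_a(L_{f_1})_{aa}(L_{f_2})_{aa}.$$

**Theorem 2.6.** Suppose that Assumptions 2.1–2.3 hold. Let $\mathcal S$ be a compact set containing $\operatorname{supp}F_n$ for all large $n$. Let $f$ be a real Borel function that is $C^\infty$ near $\mathcal S$. Then $\langle f,\mathcal M\rangle$, $\mathcal A_f$, $\mathcal B_f$ and $\operatorname{Cov}_n(f,f)$ are bounded, and
$$\mathbb E\,e^{\mathrm i\mathcal G_n(f)}-e^{-\operatorname{Cov}_n(f,f)/2}\to0.\tag{2.3}$$
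Consequently, for any such $f_1,\dots,f_r$, the vector $(\mathcal G_n(f_1),\dots,\mathcal G_n(f_r))$ is tight. Along any subsequence on which $(\operatorname{Cov}_n(f_i,f_j))$ converges, it converges to a centered Gaussian vector with the limiting covariance.

**Remark 2.** The assumptions of the CLT in JZL imply Assumptions 2.1–2.3. For $\Gamma=I_p$ we have $L=0$ and $\mathcal B=0$, and the covariance reduces to theirs. The centerings of $x^2,x^3,x^4$ become $n-2$, $(n-4)\theta$ and $N\theta^2+2n-5-6\theta^2$, as in their corollary.

The formulas simplify in ultrahigh dimension. Let $s_0$ be the Stieltjes transform of the semicircle law, and put
$$\mathsf b_n=-4+\frac1\tau\sum_{k,l}\Big\{2\rho_{kl}^4+\kappa_4\sum_a\big[(1+\rho_{kl}^2)\gamma_{ka}^2\gamma_{la}^2-4\rho_{kl}\gamma_{ka}^3\gamma_{la}+2\rho_{kl}^2\gamma_{ka}^4\big]\Big\}.$$

**Theorem 2.7.** Suppose also that $n\|\mathcal R\|^2/\tau\to0$, as happens when $\|\mathcal R\|$ is bounded and $p/n\to\infty$. For $f$ smooth near $[-2,2]$, the variables
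$$\sum_if(\lambda_i)-N\int f\,dF_n-\Big\langle f,\ \frac{s_0^3}{(1-s_0^2)^2}+\frac{\mathsf b_ns_0^3}{1-s_0^2}\Big\rangle$$
converge jointly to centered Gaussian variables with covariance kernel
$$\frac{2s_0'(z_1)s_0'(z_2)}{\{s_0(z_1)-s_0(z_2)\}^2}-\frac2{(z_1-z_2)^2}-2s_0'(z_1)s_0'(z_2).$$

Thus, in this regime, correlation changes the centering but not the covariance found by JZL.

Gaussian data do not need (2.2). The next result shows that it cannot be deleted for other laws.

**Proposition 2.8.** Let $x_{11}$ be bounded, with $\kappa_3\ne0$. Take $\gamma_k=\sqrt{1-\rho}\,e_k+\sqrt\rho\,e_0\in\mathbb R^{p+1}$ with $\rho=(np)^{-1/2}$. If $p/n^5\to\infty$ and $\log p=o(n)$, then Assumption 2.2 holds, but
$$\operatorname{tr}B_n^2-N=4\kappa_3^2\sqrt{p/n^5}\,\{1+o_P(1)\}.$$
In particular, $\mathcal G_n(x^2)$ is not tight.

In this example $p\|\mathcal R\|/\tau\gg n^2$. We do not settle the range between this order and (2.2).

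## 3. Application of the CLT to hypothesis testing

To test independence, JZL reject when $T=\frac Np\operatorname{tr}R_n^2-p$ exceeds $n-2+2z_\alpha$, where $z_\alpha$ is the upper normal quantile. They derive the null law of $T$. Leung and Shao (2017) study the power of tests of this type for Gaussian data. Theorem 2.6 gives the law under general alternatives. Put
$$J=A^2-\theta\sum_k(\gamma_k^\top A\gamma_k)\gamma_k\gamma_k^\top,\qquad \varsigma_n^2=4+\frac8N\operatorname{tr}J^2+\frac{4\kappa_4}N\sum_aJ_{aa}^2 .$$
Since $\kappa_4\ge-2$, we have $\varsigma_n^2\ge4$.

**Theorem 3.1.** Under Assumptions 2.1–2.3, $\varsigma_n^{-1}(pT/\tau-n-\mathsf b_n)\to\mathcal N(0,1)$ in distribution. The rejection probability is therefore
$$\mathbb P\Big\{\mathcal N(0,1)>\frac{p(n-2+2z_\alpha)/\tau-n-\mathsf b_n}{\varsigma_n}\Big\}+o(1).$$
It tends to one if $n\operatorname{tr}(\mathcal R-I)^2/p\to\infty$.

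## 4. Proofs

### 4.1. Notations

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Indices satisfy $k,l\le p$, $a,b\le m$ and $i,j\le n$. We write $\alpha=(a,j)$, $\beta=(b,i)$ and $\partial_\alpha=\partial/\partial x_{aj}$.

The variable $z$ ranges over a bounded set, and $\eta=|\Im z|$. Constants $K$ are independent of $n$ and may grow polynomially in $1/\eta$. For quantities bounded in mean by such a constant, dominated convergence turns limits at fixed $z$ into limits for $\langle f,\cdot\rangle$. Cauchy's formula likewise gives limits for $z$-derivatives. We use both facts without further comment.

Set
$$W=X\Phi/\sqrt N,\qquad v(\gamma)=W^\top\gamma,\qquad v_k=v(\gamma_k),\qquad d_k=|v_k|^2,\qquad \delta_k=d_k-1,$$
$$U(v)=vv^\top-|v|^2\Phi/N,\qquad U_k=U(v_k),\qquad H[M]=W^\top MW-\frac{\operatorname{tr}M}N\Phi,\qquad H=H[A].$$
Then $B_n=\theta\sum_kU_k/d_k$. For unit $\gamma$, the variable $|v(\gamma)|^2$ is a sample variance, with mean one and variance $O(1/n)$.

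Fix a smooth function $\chi$ on $[0,\infty)$ with $\chi(d)=1/d$ for $d\ge1/2$, and define
$$\Pi(v)=\chi(|v|^2)U(v),\qquad B=\theta\sum_k\Pi(v_k).$$
The map $\Pi$ is homogeneous of degree zero for $|v|^2\ge1/2$. Hence each of its derivatives is bounded in trace norm, uniformly in $v$ and $n$.

With $\mathsf a_k=\gamma_k^\top A\gamma_k=\theta\sum_l\rho_{kl}^2$, we have
$$\theta\sum_k\gamma_{ka}^2=A_{aa}\le|Ae_a|,\qquad \sum_a|Ae_a|^2=\theta\sum_k\mathsf a_k=N,\qquad \mathsf a_k\le\|A\|\le K.\tag{4.1}$$
Since $|\Im s|\ge\eta/K$ and $\|(I+sA)^{-1}\|\le|s|/|\Im s|$, we also have
$$|\mathsf p_k|\le K\mathsf a_k,\qquad |\mathsf p_{ka}|\le K|Ae_a|,\qquad |L_{aa}|\le KA_{aa},\qquad \|L\|_F^2+\|P\|_F^2\le KN.$$
Thus $\mathcal M$, $\mathcal A$ and $\mathcal B$ are bounded by $K$.

Write $s_r=s(z_r)$ and $\varrho=N^{-1}\operatorname{tr}P(z_1)P(z_2)$. Subtracting two copies of (2.1) gives
$$\frac1{1-\varrho}=\frac{s_1-s_2}{(z_1-z_2)s_1s_2},\qquad \mathcal K=2\partial_{z_2}\frac{\partial_{z_1}\varrho}{1-\varrho}.\tag{4.2}$$
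So $\mathcal K$ is analytic off the support in each variable, and polynomially bounded.

Finally, we use one symmetry repeatedly. A random vector in $\mathbf 1^\perp$, or a traceless symmetric random operator on $\mathbf 1^\perp$, has mean zero if its law is invariant under coordinate permutations.

### 4.2. Proofs of Theorems 2.4–2.7 and 3.1

The proof of (2.3) has three steps. In each, $f\in C_c^\infty(\mathbb R)$ is real and Assumptions 2.1–2.2 hold.

**Lemma 4.1.** For Gaussian data,
$$\mathbb E\exp\Big(\mathrm i\operatorname{tr}f(H)-\mathrm iN\!\int\! f\,dF_n\Big)=\exp\Big(\mathrm i\langle f,\mathcal M\rangle-\tfrac12\langle f\otimes f,\mathcal K\rangle\Big)+o(1).$$

**Lemma 4.2.** For Gaussian data,
$$\mathbb Ee^{\mathrm i\operatorname{tr}f(B_n)}=\exp\Big(\mathrm i\mathcal A_f-\frac1N\operatorname{tr}(L_f^2-P_f^2)\Big)\,\mathbb Ee^{\mathrm i\operatorname{tr}f(H)}+o(1).$$

**Lemma 4.3.** Assume (2.2), and let $\mathbb E_0$ denote expectation for Gaussian data. Then
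$$\mathbb Ee^{\mathrm i\operatorname{tr}f(B)}=\exp\Big(\mathrm i\kappa_4\mathcal B_f-\frac{\kappa_4}{2N}\sum_a(L_f)_{aa}^2\Big)\,\mathbb E_0e^{\mathrm i\operatorname{tr}f(B)}+o(1).$$

Each $d_k$ is a U-statistic with a nonnegative kernel of mean one and bounded variance. It is an average of means of $\lfloor n/2\rfloor$ independent copies of that kernel (Hoeffding, 1963, Section 5). Jensen's inequality and $e^{-x}\le1-x+x^2/2$ then give $\mathbb P(d_k<1/2)\le e^{-n/K}$. Hence $\mathbb P(B\ne B_n)\to0$ when $\log p=o(n)$. The three lemmas now prove (2.3) for $f\in C_c^\infty$.

Theorem 2.4 follows on dividing by $N$. Note that $s\to s_0$ by (2.1) when $\|A\|\to0$.

For Theorem 2.5, pass to a subsequence on which $\operatorname{supp}F_n$ converges in the Hausdorff metric. Choose $f\in C_c^\infty$ with $0\le f\le1$, equal to one near the limit set and zero outside its $\varepsilon$-neighbourhood. The pairings in Theorem 2.6 are then contour integrals of derivatives, or of $\mathcal M=O(z^{-3})$, so they vanish. Thus $\sum_i\{1-f(\lambda_i)\}\to0$ in probability. This proves the first assertion, and Theorem 2.4 gives the second.

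We can therefore multiply any $f$ in Theorem 2.6 by a smooth cutoff equal to one near $\mathcal S$. This proves (2.3) in general. Linearity in $f$ gives the joint statement.

Under the hypothesis of Theorem 2.7, $\|Q-s_0I\|\to0$. Since $L=\theta\sum_k(q_{kk}-s)\gamma_k\gamma_k^\top-A(Q-sI)$, the bounds (4.1) give
$$\frac{\|L\|_F^2}N\to0,\qquad \varrho\to s_0(z_1)s_0(z_2),\qquad \mathcal M\to\frac{(s_0')^2}{s_0},\qquad \mathcal A+\kappa_4\mathcal B-\frac{\mathsf b_n}2s_0^2\to0 .$$
The theorem follows from $s_0'=s_0^2/(1-s_0^2)$.

For Theorem 3.1, note that $pT/\tau=\operatorname{tr}B_n^2$ and $\int x^2dF_n=1$. At infinity, the leading terms of $\mathcal M$, $\mathcal A+\kappa_4\mathcal B$, $L$ and $\varrho$ are $-z^{-3}$, $\mathsf b_n/(2z^2)$, $J/z^2$ and $1/(z_1z_2)$. By (4.2),
$$\mathcal K-2\partial_{z_1}\partial_{z_2}\varrho=\partial_{z_1}\partial_{z_2}\{\varrho^2+O(\varrho^3)\}.$$
Taking residues with $f=x^2$ gives mean $n+\mathsf b_n$ and variance $\varsigma_n^2$. The last claim uses $\tau-p=\operatorname{tr}(\mathcal R-I)^2$. ∎

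### 4.3. Two supporting lemmas

Let $\mu_0$ be the standard Gaussian law, $\mu_1$ the law of $x_{11}$, and $\mu_t=(1-t)\mu_0+t\mu_1$. Under (2.2), the estimates in this subsection are uniform over the entry laws $\mu_t$, $0\le t\le1$.

**Lemma 4.4.** Assume (2.2) or Gaussian data. Let $\tilde B$ be symmetric on $\mathbf 1^\perp$, with $\mathbb E\|\tilde B-H\|_F^2\le K$. Let $G$ be its resolvent at a fixed nonreal $z$, extended by $G\mathbf 1=0$.

1. We have $n^{-1}\sum_j\mathbb E|G_{jj}-s|^2\to0$.
2. Let $(\gamma,\gamma')$ be a bounded pair of random vectors, independent of $(X,\tilde B)$, with $\|\mathbb E\gamma\gamma^\top\|_F\to0$. Then $v(\gamma)^\top Gv(\gamma')-\gamma^\top Q\gamma'\to0$ in $L^2$.
3. If $M$ is deterministic and symmetric, with $\|M\|_F^2\le KN$, then $N^{-1}\{\operatorname{tr}GH[M]+s\operatorname{tr}PM\}\to0$ in $L^1$.

*Proof.* We first omit the centering. Put
$$\hat H[M]=(X^\top MX-\operatorname{tr}M\cdot I_n)/N,\qquad \hat H=\hat H[A],\qquad \hat G=(\hat H-z)^{-1},\qquad \mathcal Q=X\hat GX^\top/N .$$
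A superscript $(j)$ means that column $j$ is deleted. We use the standard bound $\mathbb E|x_j^\top Mx_j-\operatorname{tr}M|^2\le K\|M\|_F^2$.

Under (2.2), $\|A\|\operatorname{tr}A\le KN$, so $0\preceq X^\top A^2X/N\preceq\|A\|\hat H+KI$. It follows that $N^{-1/2}\|AX\hat G\|$ and $\|A\mathcal QA\|$ are at most $K$. For Gaussian data they are bounded in every $L^r$, by $\mathbb E\|AX\|\le\|A\|_F+\sqrt n\|A\|$ and Gaussian concentration. The same bounds hold for the minors.

With $\xi_j=(I-\mathcal Q^{(j)}A)x_j$, block inversion gives
$$\frac1{\hat G_{jj}}=\hat H_{jj}-z-\frac{x_j^\top A\mathcal Q^{(j)}Ax_j}N,\qquad \mathcal Q-\mathcal Q^{(j)}=\frac{\hat G_{jj}}N\xi_j\xi_j^\top,\qquad \mathcal Q=\frac1N\sum_j\hat G_{jj}\xi_jx_j^\top.\tag{4.3}$$
For unit $\gamma$ we have $\mathbb E|\gamma^\top\xi_j|^4\le K$. Hence $\operatorname{tr}M(\mathcal Q-\mathcal Q^{(j)})=O_{L^2}(\|M\|_1/n)$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}M\mathcal Q)\le K\|M\|_1^2/n$.

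Since $A\mathcal Q^{(j)}A$ has rank at most $n$, the first identity in (4.3) yields
$$\hat G_{jj}=\bar s+O_{L^2}(n^{-1/2}),\qquad \bar s:=-\big(z+N^{-1}\mathbb E\operatorname{tr}A^2\mathcal Q\big)^{-1}.$$
Here $\bar s$ lies in the same half-plane as $z$, and $|\Im\bar s|\ge1/K$. The third identity gives $\|\mathbb E\mathcal Q\,(I+\bar sA)-\bar sI\|=O(n^{-1/2})$. Thus $\bar s$ solves (2.1) at a point $z+O(n^{-1/2})$. Therefore $\bar s-s$ and $\|\mathbb E\mathcal Q-Q\|$ are $O(n^{-1/2})$.

This proves the uncentered versions of parts 1 and 2. Part 3 follows from
$$\operatorname{tr}\hat G\hat H[M]=\frac1N\sum_j\hat G_{jj}\big(x_j^\top Mx_j-\operatorname{tr}M-x_j^\top M\mathcal Q^{(j)}Ax_j\big),$$
because $\mathbb E\|M\mathcal Q^{(j)}A\|_F^2\le KN$ and $\|AM\|_1\le KN$.

We now transfer these statements to $G$. The entries in one row of $\hat H[M]$ are uncorrelated, and $H[M]=\Phi\hat H[M]\Phi$. Hence
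$$\mathbb E\|H[M]\|_F^2\le K\|M\|_F^2,\qquad \mathbb E\|H[M]-\hat H[M]\|_F^2\le K\|M\|_F^2/n.$$
In particular $\mathbb E\|G-\hat G\|_F^2\le K$, which transfers parts 1 and 3.

For part 2, let $M=\mathbb E\gamma\gamma^\top$ and $Y=(G-\hat G)^*(G-\hat G)$. Then
$$\mathbb E|(G-\hat G)v(\gamma)|^2\le\frac{\operatorname{tr}M}N\mathbb E\operatorname{tr}Y+\mathbb E|\operatorname{tr}YH[M]|\le K(n^{-1}+\|M\|_F)\to0.$$
Also $|v(\gamma)-X^\top\gamma/\sqrt N|\to0$ in probability, and likewise for $\gamma'$. So part 2 holds in probability. It holds in $L^2$ because $|v(\gamma)|^2-|\gamma|^2\to0$ in $L^2$, and likewise for $\gamma'$. ∎

For the second lemma assume (2.2), and put $\sigma_a^2=\|A\|A_{aa}$. Then
$$A_{aa}\le|Ae_a|\le\sigma_a\le K,\qquad N\le\sum_a\sigma_a^2=\theta^2p\|\mathcal R\|\le KN.\tag{4.4}$$
For Hilbert space vectors $\xi_k$ and real numbers $c_k$,
$$\sum_a\Big\|\sum_k\gamma_{ka}\xi_k\Big\|^2\le\|\mathcal R\|\sum_k\|\xi_k\|^2,\qquad \sum_a\Big(\sum_k\gamma_{ka}^2c_k\Big)^2\le\|\mathcal R\|\sum_kc_k^2.\tag{4.5}$$

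Write $h=h_j=\Phi e_j$ and $d=|v|^2$. For $v\in\mathbf 1^\perp$, the derivative of $\Pi$ in direction $h$ is
$$\chi(d)(hv^\top+vh^\top)+(h^\top v)\,\Xi(v),\qquad \Xi(v)=2\chi'(d)U(v)-2\chi(d)\Phi/N.$$
Accordingly, with $v_{kj}=h_j^\top v_k$, define
$$w_a=\theta\sum_k\gamma_{ka}\chi(d_k)v_k,\qquad C_{aj}=\theta\sum_k\gamma_{ka}v_{kj}\Xi(v_k),\qquad \omega_a=\sigma_a+|w_a|+\Big(\sum_j\|C_{aj}\|_F^2\Big)^{1/2}.$$

**Lemma 4.5.** Assume (2.2).

1. If $|c_k|\le1$ and $\tilde\chi\in\{\chi,\chi''/2\}$, then
$$\mathbb E\Big\|\theta\sum_kc_k\tilde\chi(d_k)U_k-H\Big[\theta\sum_kc_k\gamma_k\gamma_k^\top\Big]\Big\|_F^2\le K.$$
In particular, Lemma 4.4 applies to $B$.
2. We have $\mathbb E|w_a-v(Ae_a)|^2\le K\sigma_a^2/n$.
3. We have $\sum_a\mathbb E(\omega_a^2+\omega_a^6)\le Kn$, and $\sum_a\mathbb E(|w_a|-\sigma_a)_+^r\le K\sqrt n$ for $r=2,4$.

*Proof.* Let $V(X)$ be smooth and Hilbert space valued, and let $V^\beta$ be obtained by resampling $x_\beta$. For $r=2,6$,
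$$\mathbb E\|V-\mathbb EV\|^r\le K\Big\{\mathbb E\|\nabla V\|^r+\Big(\sum_\beta\sup\|\partial_\beta^2V\|^2\Big)^{r/2}+\mathbf 1_{r>2}\sum_\beta\mathbb E\|V-V^\beta\|^r\Big\},\tag{4.6}$$
where $\|\nabla V\|^2=\sum_\beta\|\partial_\beta V\|^2$.

To see this, note that in one variable Taylor's formula and the fourth moment give $\operatorname{Var}V\le K(\mathbb E\|V'\|^2+\sup\|V''\|^2)$. Apply this to the martingale differences $\Delta_\beta$ obtained by revealing the entries one at a time. This proves the case $r=2$. For $r=6$, use the inequality
$$\mathbb E\Big\|\sum\Delta_\beta\Big\|^6\le K\mathbb E\Big(\sum\mathbb E_{\beta-1}\|\Delta_\beta\|^2\Big)^3+K\sum\mathbb E\|\Delta_\beta\|^6$$
of Pinelis (1994, Theorem 4.1). Then use $\mathbb E(\sum\mathbb E_{\beta-1}Y_\beta)^3\le K\mathbb E(\sum Y_\beta)^3$, valid for $Y_\beta\ge0$ (Burkholder, 1973, Lemma 16.1).

Now let $V=\sum_kc_k\Omega_k(v_k)$, where the $\Omega_k$ have second derivatives bounded by $K$. By (4.5),
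$$\|\nabla V\|^2\le\frac{\|\mathcal R\|}N\sum_{k,j}c_k^2\|D\Omega_k(v_k)[h_j]\|^2,\qquad \sum_\beta\sup\|\partial_\beta^2V\|^2\le\frac Kn\|\mathcal R\|\sum_kc_k^2.\tag{4.7}$$

For parts 1 and 2, take $\Omega(v)=\tilde\chi(d)U(v)-vv^\top+\Phi/N$ and $\Omega(v)=\{\chi(d)-1\}v$, respectively. Both are centered at $v=v_k$, by symmetry and $\mathbb Ed_k=1$. Both satisfy
$$N^{-1}\sum_j\|D\Omega(v)[h_j]\|^2\le K\{(d-1)^2+n^{-1}\}.$$
The claims follow from (4.4), (4.6) and (4.7).

For part 3, write $V_a=(w_a,(C_{aj})_j)=\theta\sum_k\gamma_{ka}\Omega(v_k)$, where $\Omega(v)=(\chi(d)v,\ v\otimes\Xi(v))$. This $\Omega$ is bounded and has bounded derivatives. Thus
$$\|V_a\|^2\le Kn,\qquad \|\nabla V_a\|^2\le K\sigma_a^2,\qquad \sum_a\|V_a-V_a^\beta\|^2\le K\sigma_b^2(x_\beta-x_\beta')^2/n.$$
The first and third bounds give $\sum_{a,\beta}\mathbb E\|V_a-V_a^\beta\|^6\le Kn\sum_\beta\sigma_b^4/n^2\le Kn$.

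The coordinates of $X^\top\gamma_k$ are orthonormal in $L^2$. Bessel's inequality therefore gives $\|\mathbb E\Omega(v_k)\|^2\le K/N$, and (4.5) gives $\sum_a\|\mathbb EV_a\|^2\le K$. Now (4.6) proves the bound on $\omega_a$.

Finally, part 2 and the variance bound for $|v(Ae_a)|^2$ give $\sum_a\mathbb E(|w_a|-\sigma_a)_+^2\le K$. Cauchy–Schwarz with the sixth moments gives the case $r=4$. ∎

### 4.4. Proof of Lemma 4.1

In this subsection and the next, identify $\mathbf 1^\perp$ with $\mathbb R^N$. We may then take $\Phi=I$ and $W=X/\sqrt N$, with $X$ an $m\times N$ Gaussian matrix.

Let $G=(H-z)^{-1}$, $g=\operatorname{tr}G/N$ and $\mathcal Q=WGW^\top$. For $\lambda\in[0,1]$ put $\Psi=\exp(\mathrm i\lambda\{\operatorname{tr}f(H)-N\int f\,dF_n\})$. Take $M=A(I+wA)^{-1}$, with $w$ nonreal and deterministic.

Integrate by parts in $\operatorname{tr}M\mathcal Q=N^{-1}\sum_\alpha x_\alpha(MXG)_\alpha$. Using $M=A-wAM$ and $\operatorname{tr}A(\mathcal Q-gI)=N(1+zg)$, we obtain
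$$\begin{aligned}&\mathbb E\Psi\big\{N(1+zg)+wg\operatorname{tr}AM+(g-w)\operatorname{tr}AM\mathcal Q\big\}\\&\qquad=\frac1N\mathbb E\Psi\big\{-\operatorname{tr}AM\mathcal Q'+2\mathrm i\lambda\operatorname{tr}AMWGf'(H)W^\top\big\}.\end{aligned}\tag{4.8}$$

Since $\mathbb E\|AW\|_F^2=N$, the Gaussian Poincaré inequality gives $\operatorname{Var}(Ng)\le4\eta^{-4}$. Jensen's inequality and $\mathbb E\operatorname{tr}H^2\le KN$ give $|\Im\mathbb Eg|\ge\eta/K$.

Take $\lambda=0$ and $w=\mathbb Eg$ in (4.8). It follows that $\mathbb Eg$ solves (2.1) at a point $z+\varepsilon$ with $|\varepsilon|\le K/N$. If $|\varepsilon|\le\eta/2$, uniqueness gives $|\mathbb Eg-s|\le K/N$. Otherwise $N\le2K/\eta$, and the same bound is trivial. Hence
$$\mathbb E|N(g-s)|^2\le K.\tag{4.9}$$

Now take $w=s$. By (2.1), the first bracket in (4.8) equals $N(g-s)(-1/s+N^{-1}\operatorname{tr}AM\mathcal Q)$. Apply Lemma 4.4(2) to an eigenvector of $A$, chosen with probability proportional to its squared eigenvalue. Together with (4.9), this lets us replace $\mathcal Q$ by $Q$ throughout. Differentiating (2.1) gives $-1/s+N^{-1}\operatorname{tr}AMQ=-s/s'$.

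For the last term in (4.8), use the resolvent identity and the following consequence of (4.2), where $z_1=z$:
$$\frac{s'(z_1)}{Ns_1}\operatorname{tr}AM\frac{Q(z_1)-Q(z_2)}{z_1-z_2}=\frac{\partial_{z_1}\varrho}{1-\varrho}.$$
We conclude that
$$\mathbb E\Psi N(g-s)=\{\mathcal M(z)+\mathrm i\lambda\langle f,\mathcal K(z,\cdot)\rangle\}\,\mathbb E\Psi+o(1).$$
Pairing with $f$ gives $\partial_\lambda\mathbb E\Psi=\{\mathrm i\langle f,\mathcal M\rangle-\lambda\langle f\otimes f,\mathcal K\rangle\}\mathbb E\Psi+o(1)$. Integration over $[0,1]$ proves the lemma. ∎

### 4.5. Proof of Lemma 4.2

We use two Gaussian facts. First, all $L^r$ norms of polynomials of bounded degree are comparable, uniformly in the dimension. Second, the Hermite expansion of an even centered function $\Omega$ starts at order two. This gives the Gebelein-type bound
$$\mathbb E\Big\|\theta\sum_k\Omega(v_k)\Big\|_F^2\le\theta^2\sum_{k,l}\rho_{kl}^2\,\mathbb E\|\Omega(v_1)\|_F^2=N\,\mathbb E\|\Omega(v_1)\|_F^2.\tag{4.10}$$

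**Step 1. A polynomial approximation.** Let $\nabla_{kj}=\sum_a\gamma_{ka}\partial_{aj}$ and $\Delta_k=\sum_j\nabla_{kj}^2$. On functions $Z$ of $u=\sqrt Nv_k$, the Gaussian adjoint of $\Delta_k$ is
$$\Delta_k^*Z=(|u|^2-N)Z-2u\cdot\nabla_uZ+\Delta_uZ.$$
Take $Z_k=(2-d_k)U_k+I/N$. Since $U$ is harmonic and homogeneous of degree two,
$$-\frac1N\Delta_k^*Z_k=\Big(\psi_k+\frac2N\Big)U_k-\frac{\delta_k}NI,\qquad \psi_k=-\delta_k+\delta_k^2-\frac{8\delta_k}N+\frac8{N^2}.$$

Set $\mathcal E=\theta\sum_k(\psi_kU_k-\delta_kI/N)$, so that $H+\mathcal E=\theta\sum_k(1+\psi_k)U_k$. By (4.10) and $\|U_k\|_F\le d_k$,
$$\mathbb E\|B_n-H-\mathcal E\|_F^2\le Kn^{-2},\qquad \mathbb E\|\mathcal E\|_F^2\le K.$$
The first bound lets us replace $\operatorname{tr}f(B_n)$ by $\operatorname{tr}f(H+\mathcal E)$. As $\mathcal E$ has degree six, the second gives $\mathbb E\|\nabla\mathcal E\|^2\le K$.

Put $B_t=H+t\mathcal E$, $F=\operatorname{tr}f(B_t)$, $\Psi=e^{\mathrm iF}$ and $M=f'(B_t)$. Let $G$ be the resolvent of $B_t$ and $g=\operatorname{tr}G/N$. Two integrations by parts give
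$$\partial_t\mathbb E\Psi=-\frac{2\mathrm i}N\mathbb E\Psi\operatorname{tr}\Big(M\theta\sum_kU_k\Big)-\frac{\mathrm i\theta}N\sum_k\mathbb E\operatorname{tr}\{Z_k\Delta_k(\Psi M)\}.\tag{4.11}$$
The Frobenius norm of $\theta\sum_kU_k-B_t$ is bounded in $L^2$. By Lemma 4.4(1), the first term is therefore $-2\mathrm i\langle f',1+zs\rangle\mathbb E\Psi+o(1)$.

For the second term, call a family $Y_k$ *negligible* if $\theta N^{-1}\sum_k\mathbb E|Y_k|\to0$. We have
$$\Delta_k(\Psi M)=\Psi\Big\{\Delta_kM+\mathrm i(\Delta_kF)M+2\mathrm i\sum_j\nabla_{kj}F\,\nabla_{kj}M-\sum_j(\nabla_{kj}F)^2M\Big\}.\tag{4.12}$$
With $\tilde v_k=v(A\gamma_k)$, we also have
$$\nabla_{kj}H=\frac{e_j\tilde v_k^\top+\tilde v_ke_j^\top}{\sqrt N},\qquad \mathbb E|\tilde v_k|^2\le K\mathsf a_k,\qquad \theta\sum_{k,j}\|\nabla_{kj}\mathcal E\|_F^2\le\|A\|\|\nabla\mathcal E\|^2.\tag{4.13}$$

**Step 2. The gradient terms.** We claim that $\mathbb E|\nabla F|^2\le K$. Write $\nabla F=2N^{-1/2}AWM+tS$, where $S_\alpha=\operatorname{tr}M\partial_\alpha\mathcal E$. The first part is bounded in $L^2$.

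The vector $S$ is odd in $X$, so $\mathbb E|S|^2\le\mathbb E\|\nabla S\|^2$ by the Poincaré inequality. The two parts of $\nabla S$ satisfy
$$\sum_{\alpha,\beta}(\operatorname{tr}\partial_\beta M\,\partial_\alpha\mathcal E)^2\le K\big(N^{-1}\|AW\|_F^2+\|\nabla\mathcal E\|^2\big)\|\nabla\mathcal E\|^2,$$
$$\sum_{\alpha,\beta}(\operatorname{tr}M\partial_\alpha\partial_\beta\mathcal E)^2=\theta^2\sum_{k,l}\rho_{kl}^2\operatorname{tr}J_kJ_l.$$
Here $J_k$ is the Hessian in $u$ of $\operatorname{tr}M(\psi_kU_k-\delta_kI/N)$, with $M$ held fixed. It satisfies $\|J_k\|\le K(1+d_k)^2/N$. Both right sides have bounded mean, which proves the claim.

It follows that $\sum_j(\nabla_{kj}F)^2$ is negligible. This sum is also bounded by the polynomial $K(|\tilde v_k|^2/N+N\sum_j\|\nabla_{kj}\mathcal E\|_F^2)$, so its product with $\delta_k^2$ is negligible too. Since $\|Z_k\|_1\le K(1+\delta_k^2)$, the last term of (4.12) contributes $o(1)$ to (4.11). So does the preceding term, by Cauchy–Schwarz and (4.13).

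**Step 3. The Laplacian terms.** With errors measured in trace norm and in any $L^r$,
$$Z_k=v_kv_k^\top+O(n^{-1/2}),\qquad \Delta_kB_t=\frac{2\mathsf a_k}NI-2t\theta\sum_l\rho_{kl}^2v_lv_l^\top+O(\mathsf a_kn^{-1/2}).$$
Insert this and (4.13) into
$$\Delta_kG=-G(\Delta_kB_t)G+2\sum_jG(\nabla_{kj}B_t)G(\nabla_{kj}B_t)G.$$
We obtain
$$\Delta_kG=2G\Big\{t\theta\sum_l\rho_{kl}^2v_lv_l^\top+g\,\tilde v_k\tilde v_k^\top+\frac{\tilde v_k^\top G\tilde v_k-\mathsf a_k}NI\Big\}G+Y_k,$$
where $(1+\|Z_k\|_1)\|Y_k\|_1$ is negligible.

Choose $(k,l)$ with probability $\rho_{kl}^2/\tau$, so that $k$ has law $\theta\mathsf a_k/N$. The bounded vectors $\gamma_k$, $\gamma_l$ and $A\gamma_k/\sqrt{\mathsf a_k}$ have second moment matrices at most $KA/N$. Lemma 4.4(2) therefore applies. Writing $D=L+P=\theta\sum_kq_{kk}\gamma_k\gamma_k^\top$, we have, up to negligible terms,
$$v_k^\top(\Delta_kG)v_k=2t\theta\sum_l\rho_{kl}^2q_{kl}^2+2s\mathsf p_k^2,$$
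$$(\Delta_kF)\,v_k^\top Mv_k=2\gamma_k^\top(tD_f-P_f)\gamma_k\,\langle f',q_{kk}\rangle .$$
The second formula uses $s(A^2Q-A)=-P$.

Let $\mathcal A^{(t)}$ be $\mathcal A$ with its middle term multiplied by $2t$. Then (4.11) becomes, uniformly in $t$,
$$\partial_t\mathbb E\Psi=\Big\{\mathrm i\mathcal A_f^{(t)}-\frac2N\operatorname{tr}D_f(tD_f-P_f)\Big\}\mathbb E\Psi+o(1).$$
Integrate over $[0,1]$ and use $\operatorname{tr}(D_f^2-2D_fP_f)=\operatorname{tr}(L_f^2-P_f^2)$. ∎

### 4.6. Proof of Lemma 4.3

Let the entries of the $m\times n$ matrix $X$ have law $\mu_t$. All estimates are uniform in $t$. Put $F=\operatorname{tr}f(B)$, $\Psi=e^{\mathrm iF}$ and $F_\ell=\partial_\alpha^\ell F$, and let $G$ be the resolvent of $B$.

**Step 1. Derivative bounds.** Let $\Pi_\ell(v,j)$ be the coefficient of $\varepsilon^\ell$ in
$$\Pi(v+\varepsilon h)=\chi\big(d+2\varepsilon h^\top v+\varepsilon^2N/n\big)\,U(v+\varepsilon h).$$
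It is a finite sum of terms
$$c(d)\,(h^\top v)^r\,Y,\qquad Y\in\{vv^\top,\ \Phi/N,\ hv^\top+vh^\top,\ hh^\top\}.\tag{4.14}$$
Each term is smooth, and homogeneous of degree $-\ell$ in $v$ for $d\ge1/2$. Its degree in $h$ is at most $\ell$ and has the parity of $\ell$. Set
$$B_\ell=\theta\sum_k\gamma_{ka}^\ell\Pi_\ell(v_k,j)=\frac{N^{\ell/2}}{\ell!}\partial_\alpha^\ell B .$$
In particular, $B_1=hw_a^\top+w_ah^\top+C_{aj}$.

The first derivative of $\operatorname{tr}f$ is controlled by the trace norm of the direction. Higher derivatives are controlled by products of Frobenius norms. Hence, for $\ell\ge2$,
$$\|B_1\|_F\le K\omega_a,\qquad \|B_\ell\|_1\le K\sigma_a,\qquad |F_\ell|\le K(\omega_a+\omega_a^\ell)n^{-\ell/2}.\tag{4.15}$$

For the first derivative we have
$$\sum_jF_1=0,\qquad \sum_\alpha F_1^2\le K,\qquad \mathbb E\max_\alpha F_1^2\to0.\tag{4.16}$$
The first relation follows from $\sum_jh_j=0$. For the second, the gradient of $v\mapsto\operatorname{tr}f'(B)\Pi(v)$, with $B$ fixed, has length at most $K$. Now apply (4.5) and (4.4). For the third, the same inequalities give
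$$F_1^2\le K\omega_a^2/n+Kp^{-1}\sum_kv_{kj}^2.$$
Here $\mathbb E\max_a\omega_a^2\le Kn^{1/3}$ by Lemma 4.5. Also $\mathbb E\max_jv_{kj}^2\le Kn^{-1/2}$, because $\mathbb Ev_{kj}^4\le Kn^{-2}$.

In particular, $\sum_\alpha\mathbb E|F_1|^r\to0$ for $r\ge3$. So $\varpi=\omega_a+\sqrt n|F_1|$ satisfies
$$\sum_\alpha\mathbb E\varpi^2(1+\varpi)^2\le Kn^2,\qquad \sum_\alpha\mathbb E\varpi^2(1+\varpi)^3=o(n^{5/2}).\tag{4.17}$$

**Step 2. Interpolation and Taylor expansion.** Let $\mathcal L_\alpha$ integrate $x_\alpha$ against $\mu_1-\mu_0$. Then $\partial_t\mathbb E\Psi=\sum_\alpha\mathbb E\mathcal L_\alpha\Psi$.

For $\Lambda\ge2$, put $\zeta_\alpha=\mathbf 1_{|x_\alpha|\le\Lambda}/\mathbb P(|x_\alpha|\le\Lambda)$. We write $o_*(1)$ for errors that vanish when first $n\to\infty$ and then $\Lambda\to\infty$. Let $B(\varepsilon)$ be $B$ with $x_\alpha$ replaced by $x_\alpha+\varepsilon$, and define
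$$\mathsf D[Y]=\mathrm i\Psi\operatorname{tr}f'(B)Y,\qquad \varphi_\alpha(\varepsilon)=e^{\mathrm i\operatorname{tr}f(B(\varepsilon))}-\mathsf D[B(\varepsilon)].$$
Since $\mathcal L_\alpha\Psi$ does not depend on $x_\alpha$,
$$\partial_t\mathbb E\Psi=\sum_\alpha\mathbb E\zeta_\alpha\mathsf D[\mathcal L_\alpha B]+\sum_\alpha\mathbb E\zeta_\alpha\int\varphi_\alpha(x-x_\alpha)\,(\mu_1-\mu_0)(dx).\tag{4.18}$$

With $y=(1+\varpi)|\varepsilon|/\sqrt n$, we claim that
$$\Big|\varphi_\alpha(\varepsilon)-\sum_{\ell\le4}\varphi_\alpha^{(\ell)}(0)\frac{\varepsilon^\ell}{\ell!}\Big|\le\frac{K\varpi^2(1+\varpi)^2\varepsilon^4}{n^2}\min(1,y).\tag{4.19}$$

Suppose first that $y\le1$. By (4.15), on the segment from $0$ to $\varepsilon$, both $\|B'\|_F$ and the derivative of $\operatorname{tr}f(B(\cdot))$ are at most $K\varpi/\sqrt n$. Every term of $\varphi_\alpha^{(5)}$ containing at least two differentiated factors of $B$ is then at most $K\varpi^2(1+\varpi)^3n^{-5/2}$. The remaining term applies the increment of $\mathsf D$ to $B^{(5)}$. It is at most $K\varpi|\varepsilon|\sigma_an^{-3}$, and so obeys the same bound.

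If $y>1$, use instead
$$|\varphi_\alpha(\varepsilon)-\varphi_\alpha(0)|\le K\big|\mathsf D[B(\varepsilon)-B]\big|^2+K\|B(\varepsilon)-B\|_F^2\le K\Big(\frac{\varpi^2\varepsilon^2}n+\frac{\sigma_a^2\varepsilon^4}{n^2}\Big).$$
Also $\varphi_\alpha'(0)=0$, and $|\varphi_\alpha^{(\ell)}(0)|\le K\varpi^2(1+\varpi)^{\ell-2}n^{-\ell/2}$ for $2\le\ell\le4$. This proves (4.19).

By (4.17), (4.19) and the finite fourth moment, the Taylor remainders in (4.18) sum to $o(1)$ for fixed $\Lambda$. The laws $\mu_0$ and $\mu_1$ share their first two moments. The second sum in (4.18) is therefore
$$\sum_\alpha\mathbb E\zeta_\alpha\Big\{\frac{\kappa_3}6\varphi_\alpha^{(3)}(0)+\frac{\kappa_4-4\kappa_3x_\alpha}{24}\varphi_\alpha^{(4)}(0)\Big\}+o(1).\tag{4.20}$$
With $\tilde F_\ell=F_\ell-\operatorname{tr}f'(B)\partial_\alpha^\ell B$, the derivatives are
$$\varphi_\alpha^{(3)}(0)=\Psi(\mathrm i\tilde F_3-3F_1F_2-\mathrm iF_1^3),$$
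$$\varphi_\alpha^{(4)}(0)=\Psi(\mathrm i\tilde F_4-3F_2^2-4F_1F_3-6\mathrm iF_1^2F_2+F_1^4).$$
Expanding $\log\det(B(\varepsilon)-z)$ shows that $F_2$, $\tilde F_3$ and $\tilde F_4$ equal $\ell!N^{-\ell/2}\langle f',T_\ell\rangle$ for $\ell=2,3,4$, where
$$T_2=\operatorname{tr}GB_2-\tfrac12\operatorname{tr}(GB_1)^2,\qquad T_3=-\operatorname{tr}GB_1GB_2+\tfrac13\operatorname{tr}(GB_1)^3,$$
$$T_4=-\operatorname{tr}GB_1GB_3-\tfrac12\operatorname{tr}(GB_2)^2+\operatorname{tr}(GB_1)^2GB_2-\tfrac14\operatorname{tr}(GB_1)^4.$$

**Step 3. The fourth-order terms.** Expand the $T_\ell$, using the formula for $B_1$, and (4.14) for $B_2$ and $B_3$. Call a factor *small* if it is $C_{aj}$, or if it is $h^\top\xi$ for a vector $\xi$ that does not depend on $j$. Small factors are square summable:
$$\sum_j\|C_{aj}\|_F^2\le\omega_a^2,\qquad \sum_j|h_j^\top\xi|^2\le|\xi|^2.$$
The sums over $k$ in $B_2$ and $B_3$ have total weight at most $\sigma_a$. By homogeneity, the coefficients $c(d_k)$ absorb all powers of $|v_k|$.

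Thus the terms of $T_2$ with a small factor have sum of squares over $j$ at most $K(\omega_a^2+\omega_a^4)$. Those of $T_4$ have absolute sum over $j$ at most $K\sqrt n(\omega_a^2+\omega_a^4)$. By Lemma 4.5, neither affects (4.21) below.

The other terms depend on $j$ only through $G_{jj}$. Those of $T_4$, and the squares of those of $T_2$, are at most $K(\sigma_a^2+|w_a|^2+|w_a|^4)$. By Lemma 4.5(3) we may restrict to $|w_a|\le2\sigma_a$. Convergence in probability then suffices.

Choose $a$ with probability proportional to $\sigma_a^2$. Given $a$, choose $k$ and $l$ independently with law $\theta\gamma_{ka}^2/A_{aa}$. The vectors $Ae_a/\sigma_a$, $\gamma_k$ and $\gamma_l$ have second moment matrices at most $KA/N$. Lemmas 4.4 and 4.5 therefore justify the replacements
$$d_k\to1,\quad G_{jj}\to s,\quad v_k^\top Gv_l\to q_{kl},\quad v_k^\top Gv_k\to q_{kk},\quad w_a^\top Gv_k\to\mathsf p_{ka},\quad w_a^\top Gw_a\to(AQA)_{aa}.$$
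At $d_k=1$, and with $N/n$ replaced by one, the parts of $B_1,B_2,B_3$ without small factors are
$$hw_a^\top+w_ah^\top,\qquad A_{aa}hh^\top-\theta\sum_k\gamma_{ka}^2v_kv_k^\top,\qquad -\theta\sum_k\gamma_{ka}^3(hv_k^\top+v_kh^\top).$$
Using $s(A-AQA)=P$, we obtain
$$\frac1{n^2}\sum_\alpha\mathbb E|T_2+L_{aa}|^2\to0,\qquad \frac1{n^2}\sum_\alpha\mathbb E|T_4-t_a|\to0,\tag{4.21}$$
where
$$t_a=\theta s\sum_k\gamma_{ka}^2(2\gamma_{ka}\mathsf p_{ka}-\mathsf p_{ka}^2)-\frac{\theta^2}2\sum_{k,l}\gamma_{ka}^2\gamma_{la}^2q_{kl}^2-\frac12P_{aa}^2 .$$

By (4.15) and Lemma 4.5, $\sum_\alpha\mathbb EF_2^2\le K$ and $\sum_\alpha\mathbb EF_3^2\le K/n$. Cauchy–Schwarz and (4.16) now remove every term of $\varphi_\alpha^{(4)}(0)$ that contains $F_1$.

The weights $\zeta_\alpha(\kappa_4-4\kappa_3x_\alpha)$ are independent, bounded for fixed $\Lambda$, and have mean $\kappa_4+o_*(1)$. Since $|t_a|+|L_{aa}|^2\le K\sigma_a^2$, a variance bound lets us replace them by $\kappa_4$. The fourth-order part of (4.20) is thus
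$$\frac{\kappa_4}N\sum_a\Big\{\mathrm i\langle f',t_a\rangle-\frac12(L_f)_{aa}^2\Big\}\mathbb E\Psi+o_*(1).\tag{4.22}$$

**Step 4. The third-order terms.** We show that they sum to $o_*(1)$. The term $F_1^3$ is covered by (4.16). Next, by (4.16) and (4.21),
$$\sum_\alpha\zeta_\alpha F_1F_2=\sum_\alpha F_1\Big\{\zeta_\alpha F_2-\frac2N(L_f)_{aa}\Big\}$$
is $o_*(1)$ in $L^1$.

It remains to bound $n^{-3/2}\sum_a\mathbb E|\sum_j\zeta_{aj}T_3|$. Every term of $T_3$ has degree one or three in $h$, counting $C_{aj}$ as linear in $h$. Put $\nu_a=\sigma_a+|w_a|^2$. There are three kinds of terms.

*(a) Terms with at least two small factors.* Their absolute sum over $j$ is at most $K(\omega_a^2+\omega_a^3)$. They contribute $O(n^{-1/2})$.

*(b) Terms $c_ah^\top GC_{aj}Gh$, with $|c_a|\le K\nu_a$.* By (4.5),
$$\sum_\alpha\mathbb E|h^\top GC_{aj}Gh|^2\le\theta^2\|\mathcal R\|\sum_k\mathbb E\Big[\max_jv_{kj}^2\,\|G\Xi(v_k)G\|_F^2\Big]\le K\sqrt n.$$
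As $\sum_\alpha\mathbb E\nu_a^2\le Kn^2$, these terms contribute $O(n^{-1/4})$.

*(c) Terms $G_{jj}^r\,h^\top\xi_a$, with $r\in\{0,1\}$ and $|\xi_a|\le K\omega_a\nu_a$.* Here $\xi_a$ does not depend on $j$. This class includes the terms in which $C_{aj}$ is paired with a matrix that does not depend on $j$. Since $\sum_jh_j=0$,
$$\Big|\sum_j\zeta_{aj}G_{jj}^rh_j^\top\xi_a\Big|\le\sqrt n\,|\xi_a|\,\varepsilon_a,\qquad \varepsilon_a^2=\frac1n\sum_j|\zeta_{aj}G_{jj}^r-s^r|^2.$$
We have $\varepsilon_a\le K$ and $\sup_a\mathbb E\varepsilon_a^2=o_*(1)$. Lemma 4.5(3) then gives $n^{-1}\sum_a\mathbb E\nu_a^2\varepsilon_a^2=o_*(1)$. By Cauchy–Schwarz these terms contribute $o_*(1)$.

**Step 5. The linear term.** We turn to the first sum in (4.18). Here we must sum over $\alpha$ before taking norms.

Let $\mathsf D_\alpha$ be $\mathsf D$ evaluated at $x_\alpha=0$. Taylor's formula, (4.15) and the trivial bound on $\mathsf D$ give
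$$|(\mathsf D-\mathsf D_\alpha)[Y]|\le K\big(\varpi|x_\alpha|n^{-1/2}+\sigma_ax_\alpha^2n^{-1}\big)\|Y\|_1.\tag{4.23}$$
We have $\mathbb E(\zeta_\alpha-1)\mathsf D_\alpha[\mathcal L_\alpha B]=0$ and $\|\mathcal L_\alpha B\|_1\le K\sigma_an^{-3/2}$. By (4.23), (4.17) and Cauchy–Schwarz, deleting the weights $\zeta_\alpha$ costs $o_*(1)$.

Taylor's formula with integral remainder, applied to a function $\phi$ and to $\phi'''$, gives
$$\int\phi\,d(\mu_1-\mu_0)=\int\Big(\frac{\kappa_3}6\phi'''+\frac{\kappa_4}{24}\phi^{(4)}\Big)d\mu_t+\int\phi^{(4)}\,d\vartheta_t$$
whenever $\phi^{(4)}$ is bounded. The finite signed measure $\vartheta_t$ is affine in $t$ and does not depend on $\phi$. Taking $\phi=x^4$ shows that its total mass is zero.

Apply this identity to $B$ as a function of $x_\alpha$. Let $\mathbb E^\alpha$ integrate $x_\alpha$ against $\mu_t$. For $\ell=3,4$, the difference $\partial_\alpha^\ell B-\mathbb E^\alpha\partial_\alpha^\ell B$ is centered in $x_\alpha$. Its trace norm is at most $K\sigma_a(1+|x_\alpha|)n^{-2}$. By (4.23), dropping $\mathbb E^\alpha$ costs $O(n^{-1/2})$ in total. The linear term is therefore
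$$\mathbb E\,\mathsf D[\kappa_3Y_3+\kappa_4Y_4+Y_5]+o_*(1),$$
where
$$Y_\ell=\frac\theta{N^{\ell/2}}\sum_{k,a}\gamma_{ka}^\ell\sum_j\Pi_\ell(v_k,j)\quad(\ell=3,4),\qquad Y_5=\sum_\alpha\int\partial_\alpha^4B\big|_{x_\alpha=x}\,\vartheta_t(dx).$$
All three matrices are centered by symmetry. As $|\mathsf D[Y]|\le K\sqrt n\|Y\|_F$, we may ignore Frobenius errors that are $o(n^{-1/2})$ in $L^2$.

Sum (4.14) over $j$. Terms of degree one in $h$ vanish. The polynomials
$$\sum_j(h_j^\top v)^r\ \ (r\ge2),\qquad \sum_j(h_j^\top v)^rh_j\ \ (r\ge1),\qquad \sum_j(h_j^\top v)^rh_jh_j^\top\ \ (r\ge1)$$
come from multilinear maps of norm at most one, the last in Frobenius norm. By homogeneity, the corresponding terms have bounded first and second derivatives. By (4.6) and (4.7), they contribute $O(n^{(1-\ell)/2})$ to $Y_\ell$.

This accounts for all of $Y_3$. For $\ell=4$, the remaining terms add up to $\frac{N^2}{2n}\chi''(d)U(v)$. Lemma 4.5(1) gives
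$$Y_4=\frac1nH\Big[\theta\sum_{k,a}\gamma_{ka}^4\gamma_k\gamma_k^\top\Big]+O_{L^2}(n^{-1}).$$

Finally, write $Y_5=\theta N^{-2}\sum_{k,\alpha}\gamma_{ka}^4\Omega_{k\alpha}(v_k^\alpha)$. Here $v_k^\alpha$ is $v_k$ at $x_\alpha=0$, and
$$\Omega_{k\alpha}(v)=24\int\Pi_4\big(v+x\gamma_{ka}h/\sqrt N,\ j\big)\,\vartheta_t(dx).$$
Since $\vartheta_t$ has mass zero, the first two derivatives of $\Omega_{k\alpha}$ are bounded by
$$\varepsilon_n=K\sup_t\int\min(1,|x|/\sqrt n)\,|\vartheta_t|(dx)\to0 .$$
For $\beta=(b,i)$,
$$\partial_\beta Y_5=\theta N^{-5/2}\sum_k\gamma_{kb}\sum_{\alpha\ne\beta}\gamma_{ka}^4D\Omega_{k\alpha}(v_k^\alpha)[h_i].$$
Including the index $\alpha=\beta$ changes this by at most $K\sigma_b\varepsilon_nn^{-5/2}$. The completed inner sum does not depend on $b$ and has norm at most $n\varepsilon_n$. So (4.5) gives $\|\nabla Y_5\|^2\le K\varepsilon_n^2/n$. Also $\|\partial_\beta^2Y_5\|_F\le K\sigma_b\varepsilon_nn^{-2}$. By (4.6), $\mathbb E\|Y_5\|_F^2=o(1/n)$.

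Lemma 4.4(3) now shows that the linear term equals
$$-\mathrm i\kappa_4\Big\langle f',\frac{\theta s}N\sum_{k,a}\gamma_{ka}^4\mathsf p_k\Big\rangle\mathbb E\Psi+o_*(1).$$
Add (4.22) and let $\Lambda\to\infty$. We obtain
$$\partial_t\mathbb E\Psi=\Big\{\mathrm i\kappa_4\mathcal B_f-\frac{\kappa_4}{2N}\sum_a(L_f)_{aa}^2\Big\}\mathbb E\Psi+o(1).$$
The coefficient is bounded and independent of $t$, so integration proves the lemma. ∎

### 4.7. Proof of Proposition 2.8

Here $\tau=p\{1+O(1/n)\}$ and $\|\mathcal R\|\le1+\sqrt{p/n}$, so Assumption 2.2 holds. Put $v_0=v(e_0)$ and $\varepsilon^2=\rho/(1-\rho)$. With probability tending to one, $B_n$ equals
$$B^*=\theta\sum_kS_k,\qquad S_k=\Pi\big(v(e_k)+\varepsilon v_0\big).$$
Given $v_0$, the $S_k$ are i.i.d. Let $\bar B=\mathbb E[B^*\mid v_0]$, $v=v(e_1)$ and $d=|v|^2$. By symmetry, $\mathbb E\,c(d)v=0$ for any bounded function $c$. Since $\theta p\varepsilon^2=O(1)$, Taylor's formula gives, in Frobenius norm,
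$$\bar B=2\theta p\varepsilon\,\mathbb E\big[\chi'(d)(v^\top v_0)vv^\top\mid v_0\big]+O(1).$$

Up to a scalar, $\sum_jh_j^{\otimes3}$ is the only symmetric, permutation invariant 3-tensor on $\mathbf 1^\perp$. Thus $\mathbb E\chi'(d)v^{\otimes3}=c_n\sum_jh_j^{\otimes3}$. Evaluating the $(1,1,1)$ entry gives $c_n\sim-\kappa_3n^{-3/2}$. Moreover,
$$\Big\|\sum_j(h_j^\top v_0)h_jh_j^\top\Big\|_F^2=(1-2/n)|v_0|^2\to1$$
in probability. Hence $\|\bar B\|_F^2=4\kappa_3^2\sqrt{p/n^5}\,\{1+o_P(1)\}$.

Let $\mathcal C$ be the conditional covariance operator of $S_1$. As the entries are bounded and $\rho\le1/n$,
$$\mathbb E\|\mathcal C\|_F^2\le\mathbb E(\operatorname{tr}S_1S_2)^2\le K\mathbb E(v_1^\top v_2)^4+Kn^{-2}\le Kn^{-2}.$$
The conditional mean of $\|B^*-\bar B\|_F^2$ is $N-\|\bar B\|_F^2/p+O_P(1)$. Its conditional variance is at most $\theta^4(Kp+2p^2\|\mathcal C\|_F^2)=O_P(1)$. The centered cross term $\operatorname{tr}\bar B(B^*-\bar B)$ has conditional variance at most $N\|\mathcal C\|\|\bar B\|_F^2$. Therefore
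$$\operatorname{tr}B_n^2=N+\|\bar B\|_F^2+O_P(1+\|\bar B\|_F),$$
which proves the expansion. The correction terms in $\mathcal G_n(x^2)$ are bounded under Assumption 2.2 alone, so $\mathcal G_n(x^2)$ is not tight. ∎
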